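# Kernel Generalized Sign Statistics under Local Alternatives: One Limit Theorem for All Kernels and Scaling Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar and Chatterjee proposed kernel U-statistics of generalized signs for testing a high-dimensional location, and described their limit laws for smooth kernels in four cases. We determine the law of these statistics under local alternatives, assuming only that the kernel and the scaling function are measurable. The noise must have a Gaussian component of random scale, but needs no moments. For most positions and signs of the signal coordinates, the alternative law is close in Kolmogorov distance to the null law reweighted by one fixed statistic. The approximation is uniform over kernels and scaling functions, and does not require contiguity. It gives the exact power envelope of the whole family, including tests calibrated by sign flips. A linear kernel in the score attains the envelope for sparse and dense signals alike when $p=o(n^2/\log^6 n)$, and this can fail once $p/n^2\to\infty$. We also obtain envelopes for kernels of every fixed even order.

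## 1 Introduction

In applications such as genetic association studies, a change in a location vector may involve a few coordinates or most of them. One would like a family of tests that can be tuned to either situation. For observations $X_1,\dots,X_n\in\mathbb R^p$, Majumdar and Chatterjee [1] proposed

$$T_{K,n}=\binom n2^{-1}\sum_{i<j}K(S_i,S_j)-K(0,0),\qquad S_i=\frac{X_i}{D(X_i)}\,1\{D(X_i)\ne0\},$$

where the user chooses the kernel $K$ and the scaling function $D$. Their main result [1, Theorem 2] gives null and local alternative laws in four cases, according to where the gradient of $K$ vanishes. It is then used to look for choices that favor sparse or dense signals.

That theorem assumes a twice differentiable kernel, a covariance $\Sigma$ with eigenvalues bounded above and below, and $\mathbb E|X|^8=O(p)$. Since $\mathbb E|X|^8\ge(\operatorname{tr}\Sigma)^4$, these conditions taken literally force $p$ to be bounded. This paper gives a theorem for $p\to\infty$ that covers all $K$ and $D$ at once, so that the best choice can be identified.

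**Related work.** Normal limits for linear kernels are due to Chen and Qin [2] and Wang, Peng and Li [3]. Zhao and Feng [4] treat non-Gaussian null limits for spatial signs. For general kernels, the closest result is that of Huang, Liu, Duncan and Gandy [5]; see also [6]. They approximate a U-statistic by a Gaussian quadratic form in any dimension, provided that standardized moments of the kernel of order above two are controlled under the sampling law. Such conditions cannot hold uniformly over all kernels.

Optimal tests are known within structured classes. The inverse norm sign test is best among weighted spatial sign tests [7], and the Rayleigh test is optimal among rotation-invariant tests on the sphere [8]. Gaussian kernels and energy distances match the linear kernel under mean shifts [9], while certain U-statistics of higher order do better for sparse shifts [10].

Low-degree methods [11, 12] bound the ratio of mean shift to standard deviation over all square-integrable statistics of a given order. Such a bound does not by itself limit power, and the exact power curves of [13] rest on a conjecture that bridges this gap. Recent unconditional results [14, 15] show that tests based on *polynomials of the data* fail in certain problems with Gaussian or Bernoulli nulls. We know of no earlier result giving the alternative law, or the exact optimal power, over all measurable kernels.

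**Contributions.**

- Theorem 1 gives one formula for the alternative law of $T_{K,n}$. It needs no smoothness, moment, degeneracy or spectral condition on $(K,D)$, and no normalization of the statistic.
- Corollaries 1 and 2 give the exact power envelope. It depends on the signal only through its Euclidean length. Proposition 1 shows that the permitted growth of $p$ is sharp up to logarithms.
- Theorem 2 extends the formula to general sample spaces and statistics of any fixed order. Theorem 3 gives the envelope of each even order against sparse signals.

Section 2 introduces the model and the statistic that governs all the others. Section 3 states the results. All proofs are in the Appendix.

## 2 Score test statistic

Write $|\cdot|_k$ for the $\ell_k$ norm, $|\cdot|=|\cdot|_2$, $\leadsto$ for weak convergence, $d_L$ for the Lévy distance, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $n,p\to\infty$. All objects may depend on $n$, except the constants $c,C$.

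**Formulation.** The observations are iid copies of

$$X=\mu+V+Z/\xi,\qquad Z\sim N(0,I_p)\text{ independent of }(V,\xi),\qquad \xi>0,\quad \mathbb Ee^{c\xi^2}\le2. \tag{1}$$

The random vector $V$ is arbitrary, and we test $H_0:\mu=0$. The model contains all Gaussian laws, and all multivariate $t$ laws with fixed degrees of freedom, whose scatter matrix has eigenvalues bounded below. It thus contains the Cauchy law and every noise law simulated in [1].

Fix a signal profile $\nu\ne0$. Let $\pi$ be the uniform law on the vectors $\mu$ obtained from $\nu$ by permuting coordinates and changing signs. We assume

$$|\nu|^2\log^3n\to0,\qquad n|\nu|^2=O(\sqrt p),\qquad n|\nu|_4^2=o(\sqrt p). \tag{2}$$

If $n|\nu|^2=o(\sqrt p)$, the third condition is automatic. At the critical size $n|\nu|^2\asymp\sqrt p$, the first condition means $p=o(n^2/\log^6n)$. If also $\nu$ has $s$ nonzero entries of equal size, the third means $s\to\infty$, however slowly.

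**Score test.** Let $f$ be the null density, $\psi=-\nabla f/f$ the score, and $\mathcal J=\mathbb E_0\psi(X)\psi(X)^T$. Differentiating the mixture density gives $\psi(X)=\mathbb E_0(\xi Z\mid X)$, so $\mathcal J\preceq(\mathbb E\xi^2)I_p$. Define

$$W_n=\frac{|\nu|^2}{p}\sum_{i<j}\psi(X_i)^T\psi(X_j),\qquad \delta=\lim\frac{n|\nu|^2\sqrt{\operatorname{tr}\mathcal J^2}}{\sqrt2\,p}. \tag{3}$$

The last ratio is bounded, and we assume that it converges. We will show that $W_n\leadsto N(0,\delta^2)$ under $H_0$.

A *tilt* is any sequence of statistics $\Lambda_n\ge0$ with

$$\mathbb E_0\Lambda_n=1,\qquad \Lambda_n=e^{W_n-\delta^2/2}+o_{\mathbb P_0}(1). \tag{4}$$

One is obtained by truncating the exponential at a slowly increasing level and normalizing. Every tilt is uniformly integrable under $H_0$, because its limit law has mean one.

## 3 Kernel tests based on the generalized sign

### 3.1 One-sample test

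The main theorem is the following.

**Theorem 1.** *Assume (1)–(3). Then $W_n\leadsto N(0,\delta^2)$ under $H_0$, and the following hold.*

*(i) With the supremum over all measurable $K$ and $D$,*

$$\sup_{K,D}\ \mathbb E_\pi\sup_{t\in\mathbb R}\Big|\mathbb P_\mu(T_{K,n}\le t)-\mathbb E_0\big[\Lambda_n1\{T_{K,n}\le t\}\big]\Big|\to0 .$$

*(ii) Consider any sequence $(K,D)$ with $0<\sigma_n^2=\operatorname{Var}_0T_{K,n}<\infty$, and put $\rho_n=\operatorname{Corr}_0(T_{K,n},W_n)$. Then*

$$\mathbb E_\pi\,d_L\Big(\mathcal L_\mu(T_{K,n}/\sigma_n),\ \mathcal L_0(T_{K,n}/\sigma_n+\rho_n\delta)\Big)\to0 .$$

Part (i) allows null laws with atoms or infinite moments, and null laws with no limit under any normalization. Part (ii) says that, when the variance is finite, these alternatives only translate the standardized null law. The change between Gaussian and non-Gaussian limits described in cases (ii) and (iii) of [1, Theorem 2] therefore does not occur for them.

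Part (i) has the form of Le Cam's third lemma, but $\Lambda_n$ need not approximate the likelihood ratio. Take $N(0,I_p)$ noise, $\delta>0$, and $s=o(\sqrt p/\log p)$ equal entries. The largest absolute coordinate of the sample mean then separates the hypotheses with error tending to zero.

The average over $\pi$ cannot be removed, since $K(x,y)=\nu^T(x+y)$ with $D\equiv1$ can be aimed at the single point $\mu=\nu$. If both the noise and the statistic are invariant under signed permutations, the conclusions hold for each $\mu$.

To state the consequence for power, call $\sum_{|B|\le d}h_B\big((X_i)_{i\in B}\big)$ a *statistic of order $d$*, where the $h_B$ are arbitrary real measurable functions. Let $\mathcal T_{d,L}$ consist of all $[0,1]$-valued functions of the signs, in $\{-1,0,1\}$, of $L$ such statistics, together with all mixtures of these functions. Thus $\mathcal T_{2,L}$ contains every rule that combines $L$ tests of the form $T_{K,n}>t$.

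**Corollary 1.** *Assume (1)–(3), and fix $L$ and $\alpha\in(0,1)$. If $\phi_n\in\mathcal T_{2,L}$ and $\limsup\mathbb E_0\phi_n\le\alpha$, then*

$$\limsup\ \mathbb E_\pi\mathbb E_\mu\phi_n\le\Phi(\delta-z_\alpha). \tag{5}$$

*If $\delta>0$, the test $W_n>\delta z_\alpha$ attains this bound.*

In the two examples, $V=0$, the law of $\xi$ is fixed, and (2)–(3) hold. Then $\delta=\lim n|\nu|^2\,\mathbb E\xi^2/\sqrt{2p}$. The standardized statistic tends to $N(0,1)$ under $H_0$, and to $N(\rho\delta,1)$ under each $\mu$ in the support of $\pi$.

**Example 3.1 (Linear kernel).** Let $K(x,y)=x^Ty$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms all give $\rho=(\mathbb E\xi)^2/\mathbb E\xi^2$, whatever the sparsity. This equals $1$ for Gaussian noise and $8/(3\pi)$ for $t_3$ noise. The choice $D(x)=|x|^2$ gives $\rho=1$. This is the inverse norm sign test of [7], which is therefore optimal among all kernels and scaling functions.

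**Example 3.2 (Polynomial kernel).** Let $D(x)=|x|$ and $K(x,y)=(a+x^Ty)^b$, with $a\ge1$, $b\in\mathbb N$ and $b/(a\sqrt p)\to\gamma\in(0,\infty)$. Then

$$\rho=\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\cdot\frac{\gamma}{\sqrt{e^{\gamma^2}-1}} .$$

Power decreases as $\gamma$ grows. This agrees with the deterioration at large degrees seen in the experiments of [1].

The first condition in (2) cannot be dropped.

**Proposition 1.** *Let the noise be $N(0,I_p)$, let $s\to\infty$ arbitrarily slowly, and let $p=n^2s^2$. Let $\nu$ have $s$ entries equal to one and the rest zero. The last two conditions of (2) hold, and $\delta=1/\sqrt2$. However, $D\equiv1$ and $K(x,y)=\sum_j\sinh x_j\sinh y_j$ give limiting power $\Phi(\delta\sinh1-z_\alpha)$, which exceeds (5).*

### 3.2 Kernels of higher order

Theorem 1 follows from a result for general experiments. Fix $d\ge2$. Let the observations be iid from $P_0$ or from $P_\theta=(1+g_\theta)P_0$, where $\theta$ has a law $\pi$ on a finite set. Put

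$$k(\theta,\theta')=n\,\mathbb E_0[g_\theta g_{\theta'}],\qquad m(x_1,\dots,x_d)=\mathbb E_\pi\prod_{i=1}^d g_\theta(x_i).$$

A function of $(\theta,\theta')$ acts as an integral operator on $L^2(\pi)$, with operator norm $\|\cdot\|$. Products and powers of such functions are always pointwise. Let $\Pi$ be the projection onto mean-zero functions in $L^2(\pi)$, and let $\|\cdot\|_q$ denote $L^q$ norms under the null. We assume:

- **(A1)** There are mean-zero functions $\tilde g_\theta$ with $|\tilde g_\theta|\le\beta/2$, where $\beta^2\log n\to0$, and $\max_\theta\|g_\theta-\tilde g_\theta\|_4=o(n^{-d})$.
- **(A2)** $\|k^r\|\to0$ for $1\le r<d$, and $\|\Pi k^d\Pi\|\to0$.
- **(A3)** $\|m\|_4=O(n^{-d/2})$, and $\binom nd\|m\|_2^2\to\delta^2$.

**Theorem 2.** *Under (A1)–(A3), $W_n=\sum_{|B|=d}m(X_B)\leadsto N(0,\delta^2)$ under the null. Let $\Lambda_n$ satisfy (4) for this $W_n$.*

*(i) For each fixed $L$,*

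$$\sup_{\phi\in\mathcal T_{d,L}}\mathbb E_\pi\big|\mathbb E_\theta\phi-\mathbb E_0[\Lambda_n\phi]\big|\to0 .$$

*(ii) For any statistics $T_n$ of order $d$ with null variance one,*

$$\mathbb E_\pi\, d_L\big(\mathcal L_\theta(T_n),\ \mathcal L_0(T_n+\operatorname{Cov}_0(T_n,W_n))\big)\to0 .$$

The components of the likelihood ratio of order above $d$ may have diverging norms. This is what allows the theorem to separate one order from the next.

**Theorem 3.** *Assume (1), and let $d\ge2$ be even. Let $\nu$ have $s$ entries equal to $\tau$ and the rest zero, where*

$$s\to\infty,\qquad s^2/p\to0,\qquad s\tau^2\log^3n\to0,\qquad n\tau^2=O\big((p/s^2)^{1/d}\big).$$

*Suppose that $\binom nd(s\tau^d/p)^2\sum_{j,l}\mathcal J_{jl}^d\to\delta^2$. Then the conclusions of Theorem 2 hold with*

$$W_n=\frac{s\tau^d}{p}\sum_{j=1}^p\sum_{|B|=d}\prod_{i\in B}\psi_j(X_i),$$

*and Corollary 1 holds with $\mathcal T_{d,L}$ in place of $\mathcal T_{2,L}$.*

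For $N(0,I_p)$ noise this is the statistic of order $d$ in [10]. In this regime it is optimal among all statistics of its order.

### 3.3 Calibration by randomization

The implementation in [1] draws $R$ independent vectors of sign flips, recomputes the statistic to obtain $T_1^*,\dots,T_R^*$, and uses

$$\hat p_R=\frac{1+\#\{r:T_r^*\ge T_{K,n}\}}{R+1}.$$

The critical value now depends on the data, but the envelope is unchanged.

**Corollary 2.** *Assume (1)–(3) and $f(x)=f(-x)$. For every sequence $(K,D,R)$, the test that rejects when $\hat p_R\le\alpha$ satisfies (5).*

## 4 Conclusion

Under (1) and (2), a single statistic determines how every kernel generalized sign statistic responds to a local shift. The scaling function can adapt a test to heavy tails. Neither it nor the kernel can exploit sparsity at unknown positions, whereas a higher order can.

The results have three limits. They express the alternative law through the null model and do not classify null laws. They give no convergence rate. They leave open the envelope for shifts with $|\nu|^2\log^3n\not\to0$, where Proposition 1 shows that nonlinear kernels can help.

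## Appendix

## A Proofs of theoretical results

The plan is to generate the null and all the alternatives from the same $2n$ null observations, choosing one of each pair by a fair or a biased coin. Given the pairs, any statistic of order $d$ is a polynomial of degree at most $d$ in the coins, so the kernel needs no moments.

Several ingredients have earlier sources. Reductions from product spaces to the cube appear in [16]. Lemma 1 is a variant of the regularity lemma of [17], proved by the same method. Lemma 3 uses discrete integration by parts as in [18], and parallels the asymptotic independence results of [19]. Sandwiching a threshold function between smooth functions, as in Lemma 4, is standard; see [14].

### A.1 Cited results

Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs, and write $x^A=\prod_{i\in A}x_i$. A *polynomial* means $F=\sum_{|A|\le d}\hat F(A)\epsilon^A$. For any function $F$ on the cube, put $\partial_jF=(F|_{\epsilon_j=1}-F|_{\epsilon_j=-1})/2$. The influence of $j$ is $\mathbb E(\partial_jF)^2$. The sum of the influences of a polynomial lies between $\operatorname{Var}F$ and $d\operatorname{Var}F$. Constants may depend on $d$.

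**(F1)** [20, Chapter 9]. Every polynomial satisfies $\mathbb EF^4\le9^d(\mathbb EF^2)^2$. By Minkowski's inequality, any sum $Y$ of squares of polynomials has $\mathbb EY^2\le9^d(\mathbb EY)^2$. The Paley–Zygmund inequality then gives $\mathbb P(Y\ge\mathbb EY/2)\ge9^{-d}/4$.

**(F2)** [21, Theorem 2.1] and [22, Theorem 8]. If a polynomial $F$ has variance one and all influences at most $\tau$, then $\mathbb P(|F|\le t)\le C(t^{1/d}+\tau^{1/(8d)})$.

**(F3)** [23, Lemmas 3.4 and 5.8]. Independent random matrices with $0\preceq A_i\preceq I$ satisfy $\mathbb E\operatorname{tr}\exp(\sum A_i)\le\operatorname{tr}\exp((e-1)\sum\mathbb EA_i)$.

**(F4)** [24, Theorem 3.3]. Let $h=h_n$ be symmetric, completely degenerate kernels of order $d$, for laws that may vary with $n$. Let $h^{[r]}$ be the integral operator that $h$ defines between functions of $r$ and of $d-r$ variables. Suppose that $\|h\|_4=O(1)$, $\|h\|_2\to\sigma$, and $\|h^{[r]}\|\to0$ for $1\le r<d$. Then

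$$\binom nd^{-1/2}\sum_{|B|=d}h(X_B)\leadsto N(0,\sigma^2).$$

The contraction norms in [24] are at most $\|h^{[r]}\|\,\|h\|_2$, and the case $\sigma=0$ is trivial.

### A.2 Polynomials in biased signs

**Lemma 1.** *For each $\eta\in(0,1)$ there are $M<\infty$ and $c>0$, depending only on $d$ and $\eta$, with the following property. Every polynomial $F$ has a set $J_F$ of at most $M$ indices such that*

$$\mathbb P\big(|F|<c\operatorname{sd}(F\mid\epsilon_J)\big)\le\eta\qquad\text{for all }J\supseteq J_F .$$

*Proof.* Call $F$ *good* if $\mathbb P(|F|<c_1\operatorname{sd}F)\le\eta/3$. Constants are good. By (F2) and Chebyshev's inequality, we can fix $c_1,\tau_0,A_0>0$ so that $F$ is good in each of two cases: all its influences are at most $\tau_0\operatorname{Var}F$, or $|\mathbb EF|\ge A_0\operatorname{sd}F$.

Put $q=9^{-d}/8$. We claim that fixing at most $k_0=k_0(d,\eta)$ suitable variables at random leaves a good polynomial with probability at least $q$. Order the influences as $I_1\ge I_2\ge\cdots$, padded with zeros, and let $R_j=\sum_{i>j}I_i$. We choose $\tau$ small and then $k_0$ large.

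Suppose first that $I_{j+1}\le\tau R_j$ for some $j<k_0$. Fix the first $j$ variables. If $R_j=0$, the restriction is constant. Otherwise, its influences $I_i'$, $i>j$, are sums of squares of polynomials in the fixed variables, with $\mathbb EI_i'=I_i$. By (F1), $\sum I_i'\ge R_j/2$ with probability at least $2q$, and $\mathbb E\sum(I_i')^2\le9^d\tau R_j^2$. So, with probability at least $q$, the restriction has variance at least $R_j/(2d)$ and influences at most $(9^d\tau/q)^{1/2}R_j$. It is good if $\tau$ is small.

If there is no such $j$, then $R_{k_0}\le(1-\tau)^{k_0}d\operatorname{Var}F$. Fix the first $k_0$ variables, and let $a$ and $\sigma^2$ be the conditional mean and variance. Then $\mathbb E\sigma^2\le R_{k_0}$, so $\mathbb Ea^2\ge\operatorname{Var}F/2$ for large $k_0$. By (F1) and Markov's inequality, with probability at least $q$ we have both $a^2\ge\operatorname{Var}F/4$ and $\sigma^2\le R_{k_0}/q$. The restriction is then good if $k_0$ is large. This proves the claim.

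Repeat this step on restrictions that are not good, for $r$ rounds, where $(1-q)^r\le\eta/3$. This builds a decision tree of depth at most $rk_0$. Let $J_F$ be the set of all variables in the tree, so $|J_F|\le2^{rk_0}$. If $\sigma_*$ is the standard deviation at the leaf reached, then $\mathbb P(|F|<c_1\sigma_*)\le2\eta/3$.

For $J\supseteq J_F$, the mean of $\operatorname{Var}(F\mid\epsilon_J)$ given the leaf is at most $\sigma_*^2$. Markov's inequality completes the proof with $c=c_1\sqrt{\eta/3}$. ∎

Now let $b=b(\theta)\in[-\beta,\beta]^n$, where $\beta\le1$ and $\theta\sim\pi$. Given $\theta$, let $\epsilon^b$ have independent $\pm1$ coordinates with means $b_i$. Couple it to $\epsilon$ independently across coordinates, with $\mathbb P(\epsilon_i^b\ne\epsilon_i\mid\theta)=|b_i|/2$. Define

$$w_B=\mathbb E_\pi b^B\quad(|B|=d),\qquad U=\sum_{|B|=d}w_B\epsilon^B,\qquad v_n=\sum_{|B|=d}w_B^2 .$$

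Let $\kappa$ be the least number such that, for all real arrays $x$,

$$\mathbb E_\pi\Big(\sum_{|B|=r}x_Bb^B\Big)^2\le\kappa|x|^2\quad(1\le r<d),\qquad \operatorname{Var}_\pi\Big(\sum_{|B|=d}x_Bb^B\Big)\le\kappa|x|^2. \tag{6}$$

The next two lemmas show that biasing the signs translates every polynomial, and that reweighting by $e^U$ produces the same translation.

**Lemma 2.** *For every polynomial $F$, with the outer expectation including $\theta$,*

$$\mathbb E\big(F(\epsilon^b)-F(\epsilon)-\mathbb E[FU]\big)^2\le C(\beta+\kappa)\operatorname{Var}F .$$

*Proof.* Put $\zeta=\epsilon^b-b$. Given $\theta$, the pairs $(\zeta_i,\epsilon_i)$ are independent and centered, with $\mathbb E\zeta_i^2\le1$ and $\mathbb E\zeta_i\epsilon_i=1-|b_i|$. Orthogonality gives $\mathbb E(F(\zeta)-F(\epsilon))^2\le2d\beta\operatorname{Var}F$. Next,

$$F(\zeta+b)-F(\zeta)=\sum_{r=1}^d\ \sum_A\zeta^A\sum_{|B|=r,\ B\cap A=\emptyset}\hat F(A\cup B)\,b^B .$$

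By orthogonality in $A$ and (6), each term with $r<d$ has mean square at most $\binom dr\kappa\operatorname{Var}F$. The term with $r=d$ is $\sum_{|B|=d}\hat F(B)b^B$. It has mean $\mathbb E[FU]$ and variance at most $\kappa\operatorname{Var}F$. ∎

**Lemma 3.** *Suppose that $\kappa\to0$ and $v_n\to v$. Let $G=G_n$ be a vector of fixed length whose entries are polynomials bounded in $L^2$. If $(G,U)\leadsto(G_\infty,U_\infty)$ and $\mathbb E[GU]\to\gamma$, then $U_\infty\sim N(0,v)$. Moreover, for all bounded measurable $q$,*

$$\mathbb E\big[q(G_\infty)e^{U_\infty-v/2}\big]=\mathbb E\,q(G_\infty+\gamma).$$

*Proof.* For $1\le r<d$, let $w^{(r)}$ be the matrix with entries $w_{A\cup Q}1\{A\cap Q=\emptyset\}$, where $|A|=d-r$ and $|Q|=r$. For a uniformly random subset $I$ of the indices,

$$1\{A\cap Q=\emptyset\}=2^d\,\mathbb P(A\subseteq I,\ Q\subseteq I^c).$$

Hence, by Cauchy–Schwarz and (6),

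$$x^Tw^{(r)}y=2^d\,\mathbb E_I\mathbb E_\pi\Big[\sum_{A\subseteq I}x_Ab^A\sum_{Q\subseteq I^c}y_Qb^Q\Big]\le2^d\kappa|x||y| .$$

So $\|w^{(r)}\|\le2^d\kappa$. The columns of $w^{(1)}$ give $\|\partial_jU\|_2\le2^d\kappa$.

Fix a vector $s$ and a real $t$, and let $H=s^TG+tU$. We have $U=d^{-1}\sum_j\epsilon_j\partial_jU$ and $|\partial_je^{iH}-ie^{iH}\partial_jH|\le2(\partial_jH)^2$. By (F1), $\sum_j\|\partial_jU\|_2\|\partial_jH\|_4^2=O(\kappa)$. Therefore

$$\mathbb E[Ue^{iH}]=\frac1d\sum_j\mathbb E[\partial_jU\,\partial_je^{iH}]=i\,\mathbb E[\Gamma e^{iH}]+O(\kappa),$$

where

$$\Gamma=\frac1d\sum_j\partial_jU\,\partial_jH=\frac1d\sum_{B,B'}|B\cap B'|\,w_B\hat H(B')\,\epsilon^{B\triangle B'} .$$

The terms with $|B\cap B'|=d$ sum to $\mathbb E[UH]$. For $1\le r<d$, those with $|B\cap B'|=r$ sum to

$$\frac rd\sum_{A\cap A'=\emptyset}(w^{(r)}H^{(r)})_{A,A'}\,\epsilon^{A\cup A'},\qquad H^{(r)}_{Q,A'}=\hat H(Q\cup A')1\{Q\cap A'=\emptyset\}.$$

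Each monomial occurs at most $4^d$ times. So this sum has $L^2$ norm at most $C\|w^{(r)}\|\,\|H^{(r)}\|_{\rm HS}=O(\kappa)$.

Since $U$ is bounded in $L^2$, we may pass to the limit. The characteristic function $\Psi$ of $(G_\infty,U_\infty)$ satisfies $\partial_t\Psi=-(s^T\gamma+tv)\Psi$, so

$$\Psi(s,t)=\Psi(s,0)\exp(-t\,s^T\gamma-t^2v/2).$$

Taking $s=0$ shows that $U_\infty\sim N(0,v)$. Both sides are then entire in $t$. Taking $t=-i$ shows that the two laws in the claim have the same characteristic function. ∎

For $a\ge1$, put $\lambda_a(u)=\min(e^{u-v/2},a)$ and $\omega(a)=1-\mathbb E\lambda_a(U_\infty)$, where $U_\infty\sim N(0,v)$. Then $\omega(a)\to0$ as $a\to\infty$.

**Lemma 4.** *Suppose that $\beta\to0$, $\kappa\to0$ and $v_n\to v$. Fix $L$ and $a$. With the supremum over $[0,1]$-valued functions $\phi$ of the signs of $L$ polynomials,*

$$\limsup_n\ \sup_\phi\ \mathbb E_\pi\big|\mathbb E[\phi(\epsilon^b)\mid\theta]-\mathbb E[\phi(\epsilon)\lambda_a(U)]\big|\le\omega(a).$$

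*Proof.* Take any sequence of such $\phi$, with polynomials $F_1,\dots,F_L$. Fix $\eta$, and let $J=\bigcup_lJ_{F_l}$ and $c$ come from Lemma 1.

On $\{\epsilon_J=z\}$ write $F_l=a_{l,z}+\sigma_{l,z}G_{l,z}$. Here $G_{l,z}$ is a polynomial in the other variables with mean zero and variance one, or is zero if $\sigma_{l,z}=0$. Let $G$ list all the $G_{l,z}$ and all the $\epsilon_j$ with $j\in J$. Its length is bounded in $n$. On $\{\epsilon_J=z\}$ put

$$\chi=\prod_{l:\ \sigma_{l,z}>0}\min\Big(1,\frac{|F_l|}{c\,\sigma_{l,z}}\Big),\qquad \phi^-=\phi\chi,\qquad\phi^+=1-(1-\phi)\chi .$$

Then $\phi^-\le\phi\le\phi^+$ everywhere, and $\mathbb E(\phi^+-\phi^-)\le L\eta$.

For fixed $z$, suppose the sign of $F_l$ differs at two points. Then $\chi$ at both points is at most $1/c$ times the difference in $G_{l,z}$. Also, distinct values of $z$ are at distance at least $2$. Thus $\phi^\pm$ are Lipschitz functions of $G$, with constants bounded in $n$. Extend them to $[0,1]$-valued Lipschitz functions on the whole Euclidean space.

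Every subsequence has a further subsequence along which the length of $G$ is constant and the hypotheses of Lemma 3 hold. Along it, Lemma 2 gives

$$\mathbb E_\pi\big|\mathbb E[\phi^\pm(G(\epsilon^b))\mid\theta]-\mathbb E\phi^\pm(G+\gamma)\big|\to0 .$$

Weak convergence is uniform over bounded Lipschitz classes, so Lemma 3 gives

$$-o(1)\le\mathbb E\phi^\pm(G+\gamma)-\mathbb E[\phi^\pm(G)\lambda_a(U)]\le\omega(a)+o(1).$$

Replacing $\phi^\pm$ by $\phi$ in the last expectation costs at most $aL\eta$. The upper limit is therefore at most $\omega(a)+aL\eta$. Let $\eta\to0$. ∎

### A.3 Proof of Theorem 2

Replacing $g_\theta$ by $\tilde g_\theta$ changes the law of the sample by $o(1)$ in total variation. It changes the entries of $k^r$, $r\le d$, by $o(1)$ uniformly, and changes $n^{d/2}m$ by $o(1)$ in $L^4$. So we may assume that $|g_\theta|\le\beta/2\le1/2$.

**Step 1: a common pool.** Let $Y_i^+,Y_i^-$, $i\le n$, be iid from $P_0$, and put

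$$b_i(\theta)=g_\theta(Y_i^+)-g_\theta(Y_i^-).$$

Given the pool, select $Y_i^\pm$ with probability $(1\pm b_i)/2$, independently in $i$. The selected observation has law exactly $P_\theta$. Indeed, by symmetry, a bounded function $q$ of it has mean

$$\mathbb E\big[q(Y_i^+)\big(1+g_\theta(Y_i^+)-g_\theta(Y_i^-)\big)\big]=\int q\,dP_\theta .$$

Thus selection by $\epsilon^b$ gives a sample from $P_\theta$, and selection by $\epsilon$ gives a null sample. Given the pool, a statistic of order $d$ is a polynomial in the selecting signs, and its coefficients do not depend on $\theta$.

The quantities $\kappa$ and $v_n$ are now functions of the pool. Each $w_B$ is a signed sum of $2^d$ orthogonal copies of $m$. So $\mathbb Ev_n\to v:=2^d\delta^2$, and $\operatorname{Var}v_n\le Cn^{2d-1}\|m\|_4^4\to0$.

**Step 2: $\mathbb E\kappa\to0$.** Let $S$ be a sum of independent positive semidefinite matrices of norm at most $R$. Apply (F3) to $S/R$ and subtract the dimension from both sides. Since $e^x-1\le xe^x$,

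$$\mathbb Ee^{\|S\|/R}-1\le\frac{2\operatorname{tr}\mathbb ES}{R}\,e^{2\|\mathbb ES\|/R}.$$

By Jensen's inequality,

$$\mathbb E\|S\|\le2\|\mathbb ES\|+R\log(1+2\operatorname{tr}\mathbb ES/R). \tag{7}$$

Put $\mathcal K_r(\theta,\theta')=\sum_{|B|=r}b^B(\theta)b^B(\theta')$. Then $\kappa$ is the largest of $\|\mathcal K_r\|$, $r<d$, and $\|\Pi\mathcal K_d\Pi\|$.

Assign the indices independently and uniformly to classes $I_1,\dots,I_r$, and let $\hat k_j(\theta,\theta')=\sum_{i\in I_j}b_i(\theta)b_i(\theta')$. The average of $\hat k_1\cdots\hat k_r$ over assignments is $r!\,r^{-r}\mathcal K_r$. By convexity, it suffices to bound these products uniformly over fixed disjoint classes.

For $0\le j\le r$, let $M_{r,j}=\hat k_1\cdots\hat k_j\,k^{r-j}$. It is positive semidefinite by Schur's product theorem, and its trace is at most $(n\beta^2)^r$. For $j\ge1$,

$$M_{r,j}(\theta,\theta')=\sum_{i\in I_j}b_i(\theta)\,M_{r-1,j-1}(\theta,\theta')\,b_i(\theta').$$

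Condition on the pool outside $I_j$. The summands are independent and positive semidefinite, with norms at most $R=\beta^2(1+\|M_{r-1,j-1}\|)$. Since $\mathbb Eb_i(\theta)b_i(\theta')=2k(\theta,\theta')/n$, their sum has mean $(2|I_j|/n)M_{r,j-1}$. So (7) gives

$$\mathbb E\|M_{r,j}\|\le4\,\mathbb E\|M_{r,j-1}\|+\beta^2\log(1+2n^d)\big(1+\mathbb E\|M_{r-1,j-1}\|\big).$$

The same bound holds with $\Pi M_{r,j}\Pi$ and $\Pi M_{r,j-1}\Pi$ in the first two places.

We have $\|M_{0,0}\|=1$ and $M_{r,0}=k^r$. Induction on $r$ and then on $j$, using (A1) and (A2), gives $\mathbb E\|M_{r,j}\|\to0$ for $1\le r<d$, and then $\mathbb E\|\Pi M_{d,j}\Pi\|\to0$. Hence $\mathbb E\kappa\to0$.

**Step 3: averaging over the pool.** There is $\eta_n\to0$ such that $\kappa+|v_n-v|\le\eta_n$ with probability tending to one. Lemma 4 applies to every sequence of such pools, and hence uniformly over them. Average over the pool, and then over any mixture defining $\phi$. This gives

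$$\limsup_n\sup_{\phi\in\mathcal T_{d,L}}\mathbb E_\pi\big|\mathbb E_\theta\phi-\mathbb E[\phi(X)\lambda_a(U)]\big|\le\omega(a), \tag{8}$$

where $X$ is the sample selected by the fair signs.

The unselected sample $X'$ is an independent null sample. Since $\epsilon_ib_i=g_\theta(X_i)-g_\theta(X_i')$,

$$U=\sum_{|B|=d}\mathbb E_\pi\prod_{i\in B}\big(g_\theta(X_i)-g_\theta(X_i')\big).$$

Define $U'$ in the same way, with a third independent null sample $X''$ in place of $X'$.

Each of $W_n,U,U'$ is a completely degenerate U-statistic of the triples $(X_i,X_i',X_i'')$. After multiplication by $n^{d/2}$, each kernel $h$ is bounded in $L^4$ by (A3). Cauchy–Schwarz in $\theta$ gives

$$\|h^{[r]}\|\le\big(2^d\|k^r\|\,\|k^{d-r}\|\big)^{1/2}\to0 .$$

So (F4) applies to every linear combination, and $(W_n,U,U')$ is asymptotically normal. The three cross-covariances all equal $\operatorname{Var}W_n$. Thus $W_n$, $U-W_n$ and $U'-W_n$ converge jointly to independent centered normal variables, with variances $\delta^2$, $v-\delta^2$ and $v-\delta^2$.

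Let $\bar\lambda_a(w)=\mathbb E\lambda_a(w+\sqrt{v-\delta^2}\,N)$, with $N$ standard normal. The joint limit gives

$$\mathbb E\big(\mathbb E[\lambda_a(U)\mid X]-\bar\lambda_a(W_n)\big)^2=\mathbb E\big[(\lambda_a(U)-\bar\lambda_a(W_n))(\lambda_a(U')-\bar\lambda_a(W_n))\big]\to0 .$$

Also $\bar\lambda_a(w)\le e^{w-\delta^2/2}$. By uniform integrability, $\mathbb E_0|\Lambda_n-\bar\lambda_a(W_n)|\to\omega(a)$. Together with (8), this bounds the upper limit in (i) by $2\omega(a)$. Letting $a\to\infty$ proves (i).

**Step 4: part (ii).** Let $F$ be the polynomial that represents $T_n$. Its variance given the pool has mean at most one. By Lemma 2 and Step 2,

$$F(\epsilon^b)-F(\epsilon)-\sum_{|B|=d}\hat F(B)w_B\to0\quad\text{in probability}. \tag{9}$$

Differences of $T_n$ in $d+1$ distinct observations vanish, so its Hoeffding components $h_B$ vanish for $|B|>d$. For $|B|=d$, the coefficient $\hat F(B)$ is therefore $2^{-d}$ times the alternating sum of $h_B$ over the $2^d$ selections in $B$. Orthogonality gives

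$$\mathbb E\sum_B\hat F(B)w_B=\sum_B\mathbb E_0[h_B\,m(X_B)]=\operatorname{Cov}_0(T_n,W_n),\qquad\sum_B\mathbb E\hat F(B)^2\le1 .$$

Split the sum in (9) according to whether $|w_B|\le n^{1/4-d/2}$. Each term depends only on the pairs indexed by $B$, and each $B$ meets $O(n^{d-1})$ others. So the part with small $|w_B|$ has variance $O(n^{-1/2})$. The other part has $L^1$ norm $O(n^{-1/4})$, by Cauchy–Schwarz and $\mathbb Ew_B^4=O(n^{-2d})$.

Hence the sum equals $\operatorname{Cov}_0(T_n,W_n)+o_P(1)$. The coupling (9) now proves (ii). ∎

### A.4 The location model

Let $u=\mu^T\mu'$, where $\mu,\mu'$ are independent with law $\pi$. The law of $u$ given $\mu$ does not depend on $\mu$. By Schur's test, any symmetric kernel bounded in absolute value by a function $q(u)$ has operator norm at most $\mathbb Eq(u)$. Also $\mathbb E_\pi\mu\mu^T=|\nu|^2I_p/p$, so $\|u\|=|\nu|^2/p$ and $\mathbb Eu^2=|\nu|^4/p$.

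**Lemma 5.** *Assume (1), $|\nu|^2\log^3n\to0$, and*

$$\frac{n|\nu|^2}{p}\to0,\qquad n^r\mathbb E|u|^r\to0\ \ (2\le r<d),\qquad n^d\mathbb E|u|^d=O(1),\qquad n^d\|\Pi u^d\Pi\|\to0. \tag{10}$$

*Then (A1), (A2) and the $L^4$ bound in (A3) hold. Moreover,*

$$\Big\|m-\mathbb E_\pi\prod_{i=1}^d\mu^T\psi(x_i)\Big\|_2=o(n^{-d/2}). \tag{11}$$

*Proof.* The likelihood ratio of $(V,\xi,X)$ is $1+g_\mu^*=\exp(\xi\mu^TZ-\xi^2|\nu|^2/2)$, and $g_\mu=\mathbb E_0(g_\mu^*\mid X)$. Define $k^*$ and $m^*$ from $g^*$.

*(A1).* Let $\mathcal E=\{\xi^2\le A\log n,\ |\mu^TZ|\le|\nu|\sqrt{A\log n}\}$, with $A$ a large constant. On $\mathcal E$ we have $|g_\mu^*|=O(|\nu|\log n)$. Since $\|g_\mu^*\|_8=O(1)$ and $\mathbb P_0(\mathcal E^c)\le Cn^{-cA}$, we get $\|g^*_\mu1_{\mathcal E^c}\|_4=o(n^{-d})$. Take $\tilde g_\mu$ to be the centered version of $\mathbb E_0(g_\mu^*1_{\mathcal E}\mid X)$. Then $\beta^2\log n=O(|\nu|^2\log^3n)\to0$.

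*(A2).* Conditional expectation is a contraction, so $0\preceq k\preceq k^*$. Schur's product theorem gives $0\preceq k^r\preceq(k^*)^r$. With $c_1=\mathbb E\xi^2$,

$$k^*=n(\mathbb E_\xi e^{\xi^2u}-1)=n\big(c_1u+O(u^2)\big),\qquad |u|\le|\nu|^2\to0 .$$

Hence $\|k^*\|\le Cn|\nu|^2/p$ and $\|(k^*)^r\|\le Cn^r\mathbb E|u|^r$. Also,

$$\|\Pi(k^*)^d\Pi\|\le Cn^d\|\Pi u^d\Pi\|+Cn^d|\nu|^2\,\mathbb E|u|^d .$$

Now (10) gives (A2).

*The $L^4$ bound.* Take independent $\mu_1,\dots,\mu_4\sim\pi$, and write $u_e=\mu_a^T\mu_b$ for an edge $e=\{a,b\}$. The Gaussian moment generating function and inclusion–exclusion give

$$\mathbb E_0\Big[\prod_{a=1}^4g^*_{\mu_a}\Bigm|\xi\Big]=\sum_H\prod_{e\in H}(e^{\xi^2u_e}-1).$$

The sum is over graphs $H$ on four vertices with no isolated vertex. Each has at least two edges, so $|\mathbb E_0\prod_ag^*_{\mu_a}|\le C\sum_{e\ne e'}|u_eu_{e'}|$. The variables $u_e$ are pairwise independent, because the law of $u$ given $\mu$ does not depend on $\mu$. Therefore

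$$\|m\|_4^4\le\|m^*\|_4^4=\mathbb E\Big(\mathbb E_0\prod_ag^*_{\mu_a}\Big)^d\le C(\mathbb E|u|^d)^2=O(n^{-2d}).$$

*Proof of (11).* Put $l_\mu=\xi\mu^TZ$. Then $\mathbb E_0g_\mu^*l_{\mu'}=\mathbb E_0l_\mu l_{\mu'}=c_1u$. Hence

$$\|m^*-\mathbb E_\pi l_\mu^{\otimes d}\|_2^2=\mathbb E\big[(k^*/n)^d-(c_1u)^d\big]\le C|\nu|^2\,\mathbb E|u|^d=o(n^{-d}).$$

Conditioning on the observations gives (11). ∎

**Proof of Theorem 1.** Take $d=2$. By (2), $n|\nu|^2/p=O(p^{-1/2})$ and $n^2\mathbb Eu^2=O(1)$.

The norm $\|\Pi u^2\Pi\|$ is the supremum of $\operatorname{Var}_\pi(\mu^TA\mu)$ over symmetric $A$ with $\|A\|_{\rm HS}=1$. The random signs make the diagonal and off-diagonal parts uncorrelated. The off-diagonal part has variance at most $2|\nu|^4/(p(p-1))$. The diagonal part is a linear permutation statistic, with variance at most $|\nu|_4^4/(p-1)$. So (2) gives $n^2\|\Pi u^2\Pi\|\to0$, and Lemma 5 applies.

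By (11), the statistic in (3) differs from that of Theorem 2 by $o(1)$ in $L^2$. So (A3) holds with the $\delta$ of (3). The null limit of $W_n$ and part (ii) now follow from Theorem 2.

For (i), let $t_1,\dots,t_{M-1}$ be quantiles of orders $j/M$ of the tilted law of $T_{K,n}$. The supremum over $t$ is at most $1/M$ plus the sum of the errors for the events $\{T_{K,n}\le t_j\}$ and $\{T_{K,n}<t_j\}$. Their indicators belong to $\mathcal T_{2,1}$. Apply Theorem 2(i), and let $M\to\infty$. ∎

**Proof of Corollary 1.** For $t>0$ we have $\mathbb E_0[\Lambda_n\phi_n]\le t\,\mathbb E_0\phi_n+\mathbb E_0(\Lambda_n-t)_+$. Take $t=e^{\delta z_\alpha-\delta^2/2}$. By uniform integrability, the upper limit of the right side is at most $\Phi(\delta-z_\alpha)$.

For $\delta>0$ and $\phi_n=1\{W_n>\delta z_\alpha\}$, we have $\mathbb E_0\phi_n\to\alpha$ and $\mathbb E_0[\Lambda_n\phi_n]\to\Phi(\delta-z_\alpha)$. Both claims follow from Theorem 2(i). ∎

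**Proof of Theorem 3.** Let $N$ be the number of coordinates shared by the supports of $\mu$ and $\mu'$, and put $q=\mathbb EN=s^2/p$. The $j$th factorial moment of $N$ is at most $q^j$. So $\mathbb EN^r\le Cq$ for $1\le r\le d$, and $\mathbb E[N^d1\{N\ge2\}]\le Cq^2$. Since $|u|\le\tau^2N$ and $(n\tau^2)^dq=O(1)$, the first three conditions of (10) hold.

As $d$ is even, $u^d=\tau^{2d}N$ whenever $N\le1$. The norm $\|\Pi N\Pi\|$ is the largest eigenvalue of the covariance matrix of the support indicator, which is at most $s/(p-1)$. Schur's test applied to the remainder gives

$$n^d\|\Pi u^d\Pi\|\le C(n\tau^2)^d(s/p+q^2)=O(1/s+q)\to0 .$$

So Lemma 5 applies.

The tensor $\mathbb E_\pi\mu^{\otimes d}$ has diagonal entries $s\tau^d/p$. Its other entries have squared norm $\mathbb Eu^d-\tau^{2d}q=O(\tau^{2d}q^2)=o(n^{-d})$. Since $\|\mathcal J\|\le C$, they can be dropped from (11). Theorem 2 and the proof of Corollary 1 now apply to the stated $W_n$. ∎

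**Proof of Corollary 2.** By symmetry of $f$, the test has level at most $\alpha$. Given the flips, each $T_r^*-T_{K,n}$ is a statistic of order two. So the test belongs to $\mathcal T_{2,R}$, and Corollary 1 covers bounded $R$. Passing to subsequences, we may assume that $R\to\infty$.

Draw $L$ fresh flips. Given the data, $\hat p_R$ and $\hat p_L$ estimate the same probability, with mean squared errors $O(1/R)$ and $O(1/L)$. Under any law of the data,

$$\mathbb P(\hat p_R\le\alpha)\le\mathbb P(\hat p_L\le\alpha+\eta)+C\eta^{-2}(1/R+1/L).$$

Apply Corollary 1 at level $\alpha+\eta$. Then let $L\to\infty$, and finally $\eta\to0$. ∎

### A.5 Examples and sharpness

**Example 3.1.** A direct calculation gives

$$\mathbb E_0\big|\xi Z-pX/|X|^2\big|^2=\frac{2p\,\mathbb E\xi^2}{p-2}=O(1).$$

Since $\psi(X)$ is the best predictor of $\xi Z$, we also have $\mathbb E_0|\xi Z-\psi(X)|^2=O(1)$. All the vectors involved are equivariant under signed permutations, so their cross-covariance matrices are scalar. It follows that $\mathcal J=(\mathbb E\xi^2+o(1))I_p$ and

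$$\rho_n=\frac{(\mathbb E_0\,\xi S^TZ)^2}{\mathbb E_0|S|^2\ \mathbb E_0|\psi|^2}.$$

For $D(x)=|x|^2$ this tends to one.

For $D=|\cdot|_q$ we have $S=Z/|Z|_q$ under $H_0$. Put $\Delta=p\sqrt{2/\pi}$, $\sqrt p$, $\sqrt{2\log p}$ for $q=1,2,\infty$, respectively. Then $\Delta/|Z|_q\to1$ in probability, and its eighth moment is bounded:

- For $q=1,2$, apply Jensen's inequality to the average over subsets of nine coordinates.
- For $q=\infty$, use $\mathbb P(|Z|_\infty\le t)\le\min(t,1)^9e^{-p^{1/3}}$, valid for $t\le\sqrt{\log p}$ and large $p$.

Hence $\mathbb E_0|\Delta S-Z|^2=o(p)$, and $\rho_n\to(\mathbb E\xi)^2/\mathbb E\xi^2$.

The same correlation calculation shows that the standardized null statistic is within $o(1)$ in $L^2$ of the one with kernel $Z_1^TZ_2$ for the norms, or $\xi_1\xi_2Z_1^TZ_2$ for $D(x)=|x|^2$. These kernels have bounded kurtosis and $p$ equal nonzero eigenvalues. So (F4) gives the null limit, and Theorem 1(ii) gives the alternative limit.

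**Example 3.2.** Under $H_0$, put $t=S_1^TS_2$. Then $\sqrt p\,t\leadsto N\sim N(0,1)$, with uniformly sub-Gaussian tails. Since $|1+t/a|^b\le e^{b|t|/a}$, the pair $(\sqrt p\,t,\,(1+t/a)^b)$ converges to $(N,e^{\gamma N})$ with all moments.

By rotation invariance, the centered kernel is degenerate and each nonzero eigenvalue has multiplicity at least $p$. So (F4) gives the null limit.

Finally, $\psi(X)$ is $S$ times a function of $|X|$, and $|X|$ is independent of $S$. Thus $\rho_n$ is its value for the linear kernel times $\operatorname{Corr}_0((1+t/a)^b,t)$. This correlation tends to $\gamma/\sqrt{e^{\gamma^2}-1}$. Apply Theorem 1(ii).

**Proof of Proposition 1.** The statistic, standardized under $H_0$, equals $p^{-1/2}\sum_jU_j$, where the $U_j$ are independent coordinatewise U-statistics. Those with $\mu_j=0$ have mean zero, variance one and bounded fourth moments.

For standard normal $N$,

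$$\mathbb E\sinh^2N=e\sinh1,\qquad(\mathbb E\sinh(N\pm1))^2=e\sinh^21 .$$

So each of the $s$ remaining terms has mean $\binom n2^{1/2}\sinh1$ and variance $O(n)$. Since $sn/p\to0$, Lyapunov's theorem gives the limit $N(0,1)$ under $H_0$ and $N(\delta\sinh1,1)$ under each $\mu$. ∎
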